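# THE DILWORTH TRUNCATION OF INTERSECTING-BISUBMODULAR FUNCTIONS AND SUBMODULAR FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathcal F$ be an intersecting family of signed subsets of an $n$-element set $E$, and let $f:\mathcal F\to\mathbb R$ satisfy the bisubmodular inequality on intersecting pairs. We ask on which families $\mathcal F$ every nonempty polyhedron

$$\mathrm P_*(f)=\{x\in\mathbb R^E\mid \forall S\in\mathcal F: x(S)\le f(S)\}$$

is a bisubmodular polyhedron, so that $f$ has a Dilworth truncation. We show that this holds exactly when the reduced union of any two members giving opposite signs to some element is contained in a member. For general $\mathcal F$, the coordinate projections of these polyhedra include all submodular flow polyhedra. Every tangent cone of $\mathrm P_*(f)$ is a submodular flow polyhedron, but $\mathrm P_*(f)$ itself need not be a coordinate projection of one. For every $\mathcal F$ we characterize nonemptiness by a min-max theorem and decide it with $O(n^3)$ bisubmodular function minimizations. We also correct a partition formula of Fujishige and Patkar.

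**Key words:** *bisubmodular functions, Dilworth truncation, intersecting families, submodular flows*

**Mathematics Subject Classification:** *90C27, 90C47, 52B40*

## 1 Introduction

A set function that is submodular only on intersecting pairs defines the same polyhedron as a fully submodular function, its Dilworth truncation (see [4, 10]). There are similar theorems for base polyhedra [9] and generalized polymatroids [8]. In each case, weakening the inequalities produces no new polyhedra.

Following a problem of Qi [17], Fujishige and Patkar [12] studied the truncation of bisubmodular functions. Their closing remark defines intersecting-bisubmodular functions and states that their arguments extend to these whenever the inequalities are consistent. The extension fails (Example 2.1), and their partition formula needs a correction even on signed ring families (Example 2.2). We therefore ask on which intersecting families the truncation always exists, and what polyhedra arise on the others.

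Theorem 3.3 answers the first question by a necessary and sufficient condition. Without that condition we obtain, up to coordinate projection, a class that strictly contains the submodular flow polyhedra of Edmonds and Giles [5]. We give a min-max theorem and a combinatorial feasibility algorithm for this whole class.

Qi [17] already proved total dual integrality for general systems on signed sets, and noted that two unrelated matroids fit into one such system. We claim no novelty for total dual integrality, which follows by the uncrossing method of [5, 18]. Our algorithm adapts the push-relabel method of Fujishige and Zhang [13]. Another extension of the truncation is treated in [11], which we know only through its description in [12].

Section 2 fixes notation and gives the two examples. Section 3 characterizes the families, Section 4 contains the min-max theorems and the algorithm, and Section 5 makes the comparison with submodular flows.

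## 2 Basic Definitions

Let $|E|=n\ge1$, let $\bar E=\{\bar e\mid e\in E\}$ be a disjoint copy of $E$, and put $N=E\cup\bar E$ and $\bar{\bar e}=e$. The members of $N$ are called *literals*. We identify a signed set $(X,Y)$ with $S=X\cup\bar Y$. Thus $3^E$ is the family of all $S\subseteq N$ with $S\cap\bar S=\emptyset$. The *support* of $S$ is $X\cup Y$.

A vector $x\in\mathbb R^E$ is extended to $N$ by $x(\bar e)=-x(e)$. For any $U\subseteq N$ we write $x(U)=\sum_{u\in U}x(u)=\langle\chi_U,x\rangle$, which defines $\chi_U\in\{0,\pm1\}^E$.

Signed sets $S$ and $T$ *intersect* if $S\cap T\ne\emptyset$, and they *conflict* if $S\cap\bar T\neq\emptyset$. Disjoint signed sets may conflict. The *reduced union* and the *composition* are

$$S\sqcup T=(S\setminus\bar T)\cup(T\setminus\bar S),\qquad S\circ T=(S\sqcup T)\sqcup S=S\cup(T\setminus\bar S). \tag{2.1}$$

We have $\chi_S+\chi_T=\chi_{S\sqcup T}+\chi_{S\cap T}$. A family closed under $\sqcup$ and $\cap$ is a *signed ring family*. A function $f$ on it is *bisubmodular* if all members $S,T$ satisfy

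$$f(S)+f(T)\ge f(S\sqcup T)+f(S\cap T). \tag{2.2}$$

We may extend such a function to $3^E$ by the value $+\infty$. If $f(\emptyset)=0$, then $\mathrm P_*(f)$ is a *bisubmodular polyhedron*. It is nonempty, and $f(S)=\sup\{x(S)\mid x\in\mathrm P_*(f)\}$ for all $S\in3^E$ (see [1]).

A family $\mathcal F\subseteq3^E\setminus\{\emptyset\}$ is *intersecting* if it contains $S\sqcup T$ and $S\cap T$, and hence $S\circ T$, whenever $S,T\in\mathcal F$ intersect. A function $f:\mathcal F\to\mathbb R$ is *intersecting-bisubmodular* if (2.2) holds for these pairs [12, Remark 4.3]. From now on $\mathcal F$ and $f$ are of this kind. As in [12], consistency is denoted by

**(A)** $\mathrm P_*(f)\neq\emptyset$.

Under (A) define

$$\hat f(S)=\sup\{x(S)\mid x\in\mathrm P_*(f)\}\qquad(S\in3^E). \tag{2.3}$$

Then $\mathrm P_*(\hat f)=\mathrm P_*(f)$, and this polyhedron is bisubmodular if and only if $\hat f$ is. In that case we say that $f$ *has a Dilworth truncation*, namely $\hat f$.

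Box constraints do not lead out of our class. A singleton is contained in every member that it intersects. Hence we may add singletons to $\mathcal F$ with arbitrary values, or lower the values of those already present.

**Example 2.1.** Let $\mathcal F=\{\{1,\bar2\},\{2,\bar3\}\}$ and $f=0$. Then $\mathrm P_*(f)$ is given by $x(1)\le x(2)\le x(3)$. The function $\hat f$ vanishes on $\{1,\bar2\}$ and $\{1,\bar3\}$ but is infinite on their intersection. So $f$ has no Dilworth truncation.

**Example 2.2.** Let $\Delta=\{x\in\mathbb R^2\mid x\ge0,\ x(1)+x(2)\le3\}$ and $f(S)=\max_{x\in\Delta}x(S)-1$. This function is bisubmodular on $3^{\{1,2\}}$, and the inequalities for $S\ne\emptyset$ have the unique solution $(1,1)$. Minimizing over partitions, as in [12, (4.11)], gives the values $2,-1,2,0$ on $\{1,2\},\{\bar2\},\{1\},\emptyset$. These violate (2.2), so [12, Theorem 4.1] fails as stated. Theorem 4.4 below gives the correct formula.

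## 3 The Existence of the Dilworth Truncation

Consider the following condition on $\mathcal F$.

**(C)** If $S,T\in\mathcal F$ conflict, then $S\sqcup T$ is contained in a member of $\mathcal F$.

The first lemma shows that such a member forces an inequality on a pair for which none was assumed.

**Lemma 3.1.** *Let $S,T\in\mathcal F$ be disjoint, with $A=S\setminus\bar T$ and $B=T\setminus\bar S$ nonempty. If $A\cup B\subseteq W\in\mathcal F$, then $A,B\in\mathcal F$ and*

$$f(S)+f(T)\ge f(A)+f(B). \tag{3.1}$$

*Proof.* Put $C=S\cap\bar T$ and $W_0=W\setminus(C\cup\bar C)$. Then $S=A\cup C$, $T=B\cup\bar C$ and $W_0\supseteq A\cup B$. We have $W_0\cup C=S\circ W\in\mathcal F$. This member intersects $T$, so $B,W_0\in\mathcal F$ and

$$f(T)+f(W_0\cup C)\ge f(W_0)+f(B).$$

Since $W_0$ intersects $S$, we also have $A\in\mathcal F$ and

$$f(S)+f(W_0)\ge f(W_0\cup C)+f(A).$$

Adding the two inequalities gives (3.1). □

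For $x\in\mathrm P_*(f)$, call $S\in\mathcal F$ *tight* if $x(S)=f(S)$. The vectors $\chi_S$ of the tight members generate the normal cone $K(x)$, which consists of the objective vectors maximized at $x$. A family is *laminar* if any two of its members are nested or disjoint as subsets of $N$.

**Lemma 3.2.** *Every $c\in K(x)$ is a nonnegative combination of the vectors $\chi_S$ of a laminar family $\mathcal L$ of tight members. Under* (C), *we may also require that any conflicting $S,T\in\mathcal L$ satisfy $S\subseteq\bar T$ or $T\subseteq\bar S$.*

*Proof.* Consider the representations $c=\sum\lambda_S\chi_S$ over tight members with $\lambda\ge0$. Those minimizing $\sum\lambda_S|S|$ form a nonempty compact set. Choose one of them maximizing $\sum\lambda_S|S|^2$, and let $\mathcal L=\{S\mid\lambda_S>0\}$.

Suppose that $S,T\in\mathcal L$ intersect and are not nested. By (2.2), $S\sqcup T$ and $S\cap T$ are tight, so we can move a small weight from $S$ and $T$ to them. If $S$ and $T$ conflict, the first sum decreases. Otherwise it is unchanged and the second sum increases. Both are impossible.

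Now assume (C), and let $S,T\in\mathcal L$ violate the second assertion. They are disjoint, and Lemma 3.1 applies. Since $\chi_S+\chi_T=\chi_A+\chi_B$, both $A$ and $B$ are tight. Moving weight to them decreases the first sum, a contradiction. □

**Theorem 3.3.** *Let $\mathcal F$ be an intersecting family. Every intersecting-bisubmodular function on $\mathcal F$ satisfying* (A) *has a Dilworth truncation if and only if $\mathcal F$ satisfies* (C). *If* (C) *fails, there is a nonnegative integer-valued counterexample on $\mathcal F$.*

*Proof.* **Sufficiency.** Call a subspace of $\mathbb R^E$ a *flat* if it is an intersection of hyperplanes $c(u)=c(v)$, where $u,v$ are distinct literals. The choice $v=\bar u$ gives $c(u)=0$. The vectors of signed sets with pairwise disjoint supports span a flat.

Let $\mathcal L$ have both properties in Lemma 3.2. Any two of its members have disjoint supports, or one is contained in the other up to a change of all signs. Take a member $T$ of minimal support, and eliminate that support from the other members by adding $\pm\chi_T$. The remaining nonempty signed sets have the same property. Repeating this shows that $\mathcal L$ spans a flat.

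Consequently $K(x)$ is covered by finitely many flats lying in its linear span. One of them must equal that span. Every facet of $K(x)$ is again a normal cone of $\mathrm P_*(f)$, so it also spans a flat. It follows that $K(x)$ is defined by inequalities of the form $c(u)\ge c(v)$. Hence $K(x)$ is closed under applying an odd nondecreasing function to all coordinates.

Let $\hat f(S)$ and $\hat f(T)$ be finite, and let $x$ maximize $c=\chi_S+\chi_T$ over $\mathrm P_*(f)$. We have

$$\chi_{S\sqcup T}=\operatorname{sign}c,\qquad\chi_{S\cap T}=c-\operatorname{sign}c.$$

Both operations are odd and nondecreasing on $\{0,\pm1,\pm2\}$, so both vectors lie in $K(x)$. Therefore

$$\hat f(S\sqcup T)+\hat f(S\cap T)=\langle c,x\rangle\le\hat f(S)+\hat f(T).$$

**Necessity.** Let $S,T$ violate (C). Then they are disjoint, and $A=S\setminus\bar T$ and $B=T\setminus\bar S$ are nonempty. No member $W$ meets both $A$ and $B$, since otherwise $S\circ(T\circ W)$ would be a member containing $A\cup B$.

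Choose $a\in A$ and $b\in B$. Put $H=\{a,\bar a,b,\bar b\}$ and $p(U)=U\cap H$. Then $p(S)=\{a\}$, $p(T)=\{b\}$, and $p(U)\ne\{a,b\}$ for all $U\in\mathcal F$. Let $R(U)$ be $S$ if $a\in U$, be $T$ if $b\in U$, and be $\emptyset$ otherwise. With $\sigma(0)=0$, $\sigma(1)=2$ and $\sigma(2)=3$, define on $\mathcal F$

$$\begin{aligned}
\gamma(U)&=\sigma(|p(U)|)+1-3\langle\chi_U,\chi_{\{a,b\}}\rangle,\\
\varphi(U)&=\|\chi_{U\setminus H}-\chi_{R(U)\setminus H}\|_1,\\
f(U)&=4n\,\gamma(U)+\varphi(U).
\end{aligned} \tag{3.2}$$

The value $\gamma(U)$ is zero if $p(U)$ is $\{a\}$ or $\{b\}$, and is positive otherwise. Thus $f$ vanishes on $S$ and $T$ and is a positive integer on every other member. In particular $0\in\mathrm P_*(f)$.

We verify (2.2) for intersecting $U,V\in\mathcal F$. Suppose first that $p(U)$ and $p(V)$ are not nested. Up to order, their sizes are $(1,1)$, $(1,2)$ or $(2,2)$. The $\sigma$-terms on the left of (2.2) then sum to $4$, $5$ or $6$, and those on the right to at most $3$, $2$ or $4$, respectively. So $\gamma$ satisfies (2.2) with a surplus of at least $1$. This suffices because $0\le\varphi\le2n$.

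Suppose next that $p(U)\subseteq p(V)$. Then $p(U\cap V)=p(U)$ and $p(U\sqcup V)=p(V)$. Hence $\gamma$ satisfies (2.2) with equality, $R(U\cap V)=R(U)$, and $R(U\sqcup V)=R(V)$. Moreover $R(U)$ is either $R(V)$ or $\emptyset$.

We check $\varphi$ one coordinate at a time. Let $\alpha,\beta,r$ be the entries of $\chi_U,\chi_V,\chi_{R(V)}$. If $\alpha=0$ or $\alpha=\beta$, the two sides agree. Otherwise $\beta\in\{0,-\alpha\}$, and the entries of $\chi_{U\cap V}$ and $\chi_{U\sqcup V}$ are $0$ and $\alpha+\beta$. According as $R(U)=R(V)$ or $R(U)=\emptyset$, we need

$$|\alpha-r|+|\beta-r|\ge|r|+|\alpha+\beta-r|\qquad\text{or}\qquad|\alpha|+|\beta-r|\ge|\alpha+\beta-r|.$$

The first is an identity for $\beta=0$ and a triangle inequality for $\beta=-\alpha$. The second is a triangle inequality. Thus $f$ is intersecting-bisubmodular.

We have $\hat f\ge0$ and $\hat f(S)=\hat f(T)=0$. If $\hat f$ were bisubmodular, its zeros would be closed under $\sqcup$ and $\cap$, so it would vanish on $A=S\cap(S\sqcup T)$. Take $u\in S\cap\bar T$ and $x=\frac13\chi_{\{a,\bar b,\bar u\}}$. Then $x(S)=x(T)=0$ and $x(U)\le1$ for all $U$, so $x\in\mathrm P_*(f)$. But $x(A)=\frac13$, a contradiction. □

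**Remark 3.4.** Condition (C) is vacuous for families without conflicts, which is the classical case. It also holds for the nonempty members of a signed ring family. Thus the polyhedra in the main setting of [12, Section 4] are indeed bisubmodular.

**Remark 3.5.** Let $M(a,b)$ be the least member containing the literals $a$ and $b$, when there is one. Then (C) fails if and only if, for some literals $a,b,u$, the members $M(a,u)$ and $M(b,\bar u)$ exist, $M(a,b)$ does not, $\bar b\notin M(a,u)$, and $\bar a\notin M(b,\bar u)$. Indeed, two such members violate (C), and conversely the proof above supplies $a,b,u$. Given these least members, (C) can therefore be tested on $O(n^3)$ triples.

## 4 The Min-Max Theorems for Reduced Partitions

In this section (C) is not assumed. A *reduced partition* of $S\in3^E$ is a possibly empty set of pairwise disjoint members $T_i\in\mathcal F$ with $\sum_i\chi_{T_i}=\chi_S$. This is the notion of [12] without the requirement that every block meet $S$. Its *weight* is $\sum_if(T_i)$. Let $\rho(S)$ be the least weight, with $\rho(S)=+\infty$ if there is no reduced partition.

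To decide (A), we let the values of $e$ and $\bar e$ vary independently, as is done for $k$-submodular functions in [14]. Define

$$\mathrm Q(f)=\{y\in\mathbb R^N\mid\forall S\in\mathcal F:y(S)\le f(S),\ \ \forall e\in E:y(e)+y(\bar e)\le0\}. \tag{4.1}$$

For $y\in\mathrm Q(f)$, call $\delta(e)=\delta(\bar e)=-y(e)-y(\bar e)$ the *deficit* of $e$. The points without deficits are those of $\mathrm P_*(f)$. For intersecting members, the slack $s(S)=f(S)-y(S)$ satisfies

$$s(S)+s(T)\ge s(S\sqcup T)+s(S\cap T)+\sum_{u\in S\cap\bar T}\delta(u). \tag{4.2}$$

Hence the *tight* members, those of slack zero, form an intersecting family. Moreover, two intersecting tight members can conflict only at elements of deficit zero. A literal $u$ is *covered* if it lies in a tight member, and then $D(u)$ denotes the least such member.

**Lemma 4.1.** *Let $y\in\mathrm Q(f)$, and let $Z\subseteq N$ be a union of tight members. By deleting from $Z$ some pairs $\{e,\bar e\}$ of deficit zero, we obtain a disjoint union of tight members. These members can be read off from the sets $D(u)$, $u\in Z$.*

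*Proof.* Let $Z_1,\dots,Z_m$ be the connected components of the hypergraph $\{D(u)\mid u\in Z\}$ on $Z$. Fix $i$, and let $\mathcal M$ consist of the maximal tight members contained in $Z_i$. They cover $Z_i$, and their intersection graph is connected.

If $U,V\in\mathcal M$ intersect, maximality gives $U\circ V=U$ and $V\circ U=V$. So $U$ and $V$ have the same support, and by connectivity all members of $\mathcal M$ do. It follows that $Z_i\setminus\bar Z_i=\bigcap\mathcal M$, which is empty or tight.

If $e,\bar e\in Z_i$, connectivity gives two intersecting members of $\mathcal M$ that conflict at $e$. Hence $\delta(e)=0$. The nonempty sets $Z_i\setminus\bar Z_i$ are therefore the required members. □

The algorithm accesses $f$ through the quantities

$$\kappa(u)=\min\{s(S)\mid u\in S\in\mathcal F\},\qquad\kappa(u,v)=\min\{s(S)\mid u\in S\in\mathcal F,\ v\notin S\}, \tag{4.3}$$

where an empty minimum is $+\infty$. By (4.2), each is the minimum of a bisubmodular function over a signed ring family (see [16] for algorithms). A literal $u$ is covered if and only if $\kappa(u)=0$. In that case $v\in D(u)$ if and only if $\kappa(u,v)>0$.

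**Theorem 4.2.** *For every intersecting-bisubmodular function $f$,*

$$\max\{y(N)\mid y\in\mathrm Q(f)\}=\rho(\emptyset). \tag{4.4}$$

*In particular,* (A) *holds if and only if no reduced partition of $\emptyset$ has negative weight. A maximizer and a reduced partition of $\emptyset$ of least weight can be found with $O(n^3)$ minimizations of the form* (4.3). *If $f$ is integer-valued, the maximizer found is integral.*

*Proof.* The union $Z$ of a reduced partition of $\emptyset$ satisfies $Z=\bar Z$. Hence $y(N)\le y(Z)$, and $y(Z)$ is at most the weight. We construct a pair attaining equality.

Start with the constant vector $y=\min\{0,\min f\}$, which takes $2n$ minimizations to find. Give every element a label $d(e)=d(\bar e)$, initially $0$, and fix a linear order on $N$. Call $v$ *admissible* for a covered literal $u$ if $v\in D(u)$ and $d(v)=d(u)-1$.

While some $e$ has $\delta(e)>0$ and $d(e)<n$, choose such an element with the largest label and perform the first applicable step.

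- **Raise.** If some $u\in\{e,\bar e\}$ is uncovered, increase $y(u)$ by $\min\{\delta(e),\kappa(u)\}$.
- **Push.** If some $u\in\{e,\bar e\}$ has an admissible literal, let $v$ be the first one. Increase $y(u)$ and decrease $y(v)$ by $\min\{\delta(e),\kappa(u,v)\}$.
- **Relabel.** Increase $d(e)$ by one.

Each step keeps $y$ in $\mathrm Q(f)$, and keeps it integral if $f$ is integer-valued.

*Invariants.* We claim that covered literals stay covered, that uncovered literals have label $0$, and that

$$d(a)\le d(b)+1\qquad(a\text{ covered},\ b\in D(a)). \tag{4.5}$$

A raise keeps all tight members tight. A relabel occurs only when both literals of $e$ are covered and have no admissible literal. A newly covered literal has label $0$. So it remains to examine a previously covered literal $a$ during a push at $(u,v)$.

Let $D'$ refer to the state after the push. If $D(a)$ stays tight, then $D'(a)\subseteq D(a)$. Otherwise $v\in D(a)$ and $u\notin D(a)$. Then $D(a)$ intersects $D(u)$, and since $\delta(u)>0$, inequality (4.2) gives $\bar u\notin D(a)$. The tight member $D(a)\circ D(u)$ therefore contains $a$, $u$ and $v$, and it stays tight. Thus $a$ stays covered, and every $b\in D'(a)\setminus D(a)$ lies in $D(u)$. For such $b$,

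$$d(a)\le d(v)+1=d(u)\le d(b)+1. \tag{4.6}$$

This proves the claim.

*Number of steps.* There are at most $n^2$ relabels. For each literal $a$ we search for admissible literals with a pointer that runs through $N$ and is reset only when $d(a)$ changes. We must check that no literal behind the pointer becomes admissible.

A raise creates no admissible pair. By (4.5), relabelling another element creates none for $a$. If a push at $(u,v)$ makes $b$ admissible for $a$, then (4.6) holds with equality. So before the push $v$ was admissible for $a$, and $b$ was admissible for $u$. By the choice of $v$, the literal $b$ does not precede $v$, and $v$ is not behind the pointer of $a$.

The pointers therefore advance $O(n^3)$ times in total. A push by the amount $\kappa(u,v)$ removes $v$ from $D(u)$ and lets a pointer advance. A raise by $\kappa(u)$ covers $u$, which happens at most $2n$ times. Every other raise or push makes $\delta(e)=0$. Deficits move only to lower labels and we choose the largest label, so this happens at most once for each element between consecutive relabels. Hence there are $O(n^3)$ steps and $O(n^3)$ minimizations.

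*Optimality.* If all final deficits vanish, take the empty reduced partition. Otherwise every element of positive deficit has label $n$, and some label $k\in\{0,\dots,n-1\}$ is unused. Put $Z=\{u\in N\mid d(u)>k\}$. Every $u\in Z$ is covered, and $D(u)\subseteq Z$ by (4.5). Since $Z=\bar Z$, Lemma 4.1 gives a reduced partition of $\emptyset$ into tight members, at a cost of $O(n^2)$ further minimizations. It omits only elements of deficit zero, so its weight is $y(N)$. □

The next corollary extends the criterion of [12, Theorem 3.8] for meeting a box.

**Corollary 4.3.** *Let $w^-,w^+\in\mathbb R^E$ with $w^-\le w^+$. There is $x\in\mathrm P_*(f)$ with $w^-\le x\le w^+$ if and only if*

$$w^-(X)-w^+(Y)\le\rho(X\cup\bar Y)\qquad(X,Y\subseteq E,\ X\cap Y=\emptyset). \tag{4.7}$$

*Proof.* Necessity follows from $x(S)\le\rho(S)$. For sufficiency, add the bounds as singletons and consider a reduced partition of $\emptyset$ for the enlarged system. Discard the pairs $\{e\},\{\bar e\}$ in which both values come from the box, since they have nonnegative weight. The blocks valued by $f$ form a reduced partition of some $X\cup\bar Y$, and the remaining singletons have weight $w^+(Y)-w^-(X)$. The total is nonnegative by (4.7), so Theorem 4.2 applies. □

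To obtain $\hat f$, one must minimize over both reduced partitions and partitions. This parallels the two levels in Fujishige's formula for crossing families [9].

**Theorem 4.4.** *Assume* (A). *The system defining $\mathrm P_*(f)$ is totally dual integral, also after box constraints are added. For every nonempty $S\in3^E$,*

$$\hat f(S)=\min\Big\{\sum_k\rho(S_k)\ \Big|\ \{S_k\}\text{ is a partition of }S\text{ into nonempty sets}\Big\}. \tag{4.8}$$

*Proof.* Let $c\in\mathbb Z^E$ be maximized at $x$, and take the laminar family $\mathcal L$ of Lemma 3.2. Form the tree on $\mathcal L\cup\{N\}$ with an arc from each member of $\mathcal L$ to its parent. Let $t(u)$ be the least node containing $u$. In the matrix with rows $\chi_T$ $(T\in\mathcal L)$, column $e$ is the signed incidence vector of the tree path from $t(e)$ to $t(\bar e)$. This is a network matrix, so it is totally unimodular.

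Hence $c=\sum_{T\in\mathcal L}\lambda_T\chi_T$ with nonnegative integers $\lambda_T$, and tightness gives $\sum\lambda_Tf(T)=\langle c,x\rangle$. This proves total dual integrality. Box constraints can be added as singletons.

In (4.8) the inequality $\le$ is clear, so assume that $\hat f(S)$ is finite and take $c=\chi_S$. Arrange $\lambda_T$ copies of each $T$ in a forest by inclusion, with equal copies forming a chain and roots at depth $1$. Let $\pi(u)$ be the number of copies containing $u$. The copies at depth $k$ are disjoint and have union $L_k=\{u\mid\pi(u)\ge k\}$. They form a reduced partition of $S_k=L_k\setminus\bar L_k$.

Since $\pi(e)-\pi(\bar e)=\chi_S(e)$, the nonempty sets $S_k$ partition $S$. The layers with $S_k=\emptyset$ have nonnegative weight by (A). This proves $\ge$. □

In Example 2.2, the reduced partition $\{\{1,2\},\{\bar2\}\}$ of $\{1\}$ gives the correct value $\hat f(\{1\})=1$.

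## 5 The Relation to Submodular Flows

Let $(V,A)$ be a digraph with bounds $w^-\le w^+$ on its arcs, where $w^-$ may be $-\infty$ and $w^+$ may be $+\infty$. Let $g:2^V\to\mathbb R\cup\{+\infty\}$ be submodular with $g(\emptyset)=g(V)=0$. Write $\Delta^+W$ and $\Delta^-W$ for the arcs leaving and entering $W\subseteq V$, and put $\partial x(W)=x(\Delta^+W)-x(\Delta^-W)$. The *submodular flow polyhedron* is

$$\Phi=\{x\in\mathbb R^A\mid w^-\le x\le w^+,\ \forall W\subseteq V:\partial x(W)\le g(W)\}. \tag{5.1}$$

By [9], allowing crossing-submodular functions gives no further nonempty polyhedra. Frank's theorem ([7]; see also [10, Section 5]) states that $\Phi\ne\emptyset$ if and only if

$$w^-(\Delta^+W)-w^+(\Delta^-W)\le g(W)\qquad(W\subseteq V). \tag{5.2}$$

**Theorem 5.1.** *Every submodular flow polyhedron is a coordinate projection of $\mathrm P_*(f)$ for some intersecting-bisubmodular function $f$. Conversely, for every such $f$ and every $x\in\mathrm P_*(f)$, the tangent cone at $x$ is a submodular flow polyhedron.*

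*Proof.* Given $\Phi$, put $E=A\cup V$. For each $v\in V$ take the member

$$\{\bar v\}\cup\Delta^+\{v\}\cup\overline{\Delta^-\{v\}}$$

with value $0$. These members are pairwise disjoint and disjoint from $V$. Add every nonempty $W\subseteq V$ with $g(W)<+\infty$, with value $g(W)$, and add the finite bounds as singletons. The resulting function is intersecting-bisubmodular. Besides the bounds, its inequalities are $\partial x(\{v\})\le x(v)$ and $x(W)\le g(W)$. Since $0=\partial x(V)\le x(V)\le0$, they force $x(v)=\partial x(\{v\})$. So the projection to $\mathbb R^A$ is $\Phi$.

For the converse, let $\mathcal D$ consist of $\emptyset$, $N$ and all unions of members tight at $x$. This family is closed under union and intersection. By Lemma 4.1, and since $\chi_N=0$, every $\chi_Z$ with $Z\in\mathcal D$ lies in $K(x)$. Hence the tangent cone is $\{\xi\mid\forall Z\in\mathcal D:\xi(Z)\le0\}$. This is (5.1) for the digraph on $N$ with an unbounded arc from $e$ to $\bar e$ for each $e\in E$, where $g$ is $0$ on $\mathcal D$ and $+\infty$ elsewhere. □

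These local descriptions cannot always be joined into one. Recall that a nonempty family of *feasible* subsets of $E$ is a *delta-matroid* if, for feasible $X,Y$ and $e\in X\triangle Y$, some $e'\in X\triangle Y$ (possibly $e$) makes $X\triangle\{e,e'\}$ feasible. The convex hull of the incidence vectors of the feasible sets is a bisubmodular polytope (see [3]).

Our example is modelled on Duchamp's delta-matroid without a sheltering matroid ([2]; see also [6, Example 6.11]). Kolmogorov [15] gives a related separation between bisubmodular and submodular relaxations. Here arbitrary real data and auxiliary arcs are allowed, and no symmetry is required.

**Theorem 5.2.** *Let $I=\{1,\dots,5\}$ and $E=I\cup\{z\}$. Declare all subsets of $E$ feasible except the sets $\{i\}$ and $\{i,z\}$ $(i\in I)$ and the three-element subsets of $I$. This is a delta-matroid whose polytope $P$ is not a coordinate projection of any submodular flow polyhedron.*

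*Proof.* Every set meeting $I$ in an even number of elements is feasible. Let $X,Y$ be feasible and $e\in X\triangle Y$. If $X\triangle\{e\}$ is infeasible, any other $e'\in(X\triangle Y)\cap I$ satisfies the exchange axiom. If there is no such $e'$, then $X\triangle Y\subseteq\{e,z\}$, and $Y$ itself has the required form. So we have a delta-matroid.

Put $S_i=\{i\}\cup\{\bar j\mid j\in I\setminus\{i\}\}$ and $T=\{1,2,3,\bar4,\bar5,\bar z\}$. The inequalities

$$x(S_i)\le0\quad(i\in I),\qquad x(T)\le2 \tag{5.3}$$

are valid for $P$. The first is tight at $\emptyset$, $\{z\}$ and the four pairs $\{i,j\}\subseteq I$. The second is tight at the six neighbours of $\{1,2,3\}$ in the cube, all of which are feasible, and is not tight at $\emptyset$. In each case the six points are affinely independent. Hence $P$ is full-dimensional and the inequalities (5.3) define facets.

Suppose that $P$ is the projection of $\Phi$ to a set $E$ of arcs. Replace each arc of $E$ by a directed path of three arcs. Put its bounds on the first arc, leave the other two unbounded, and use the middle arc as the coordinate. Extend $g$ by $W\mapsto g(W\cap V)$, which forces conservation at the new nodes and leaves the projection unchanged. Name the tail and head of the middle arc $e$ and $\bar e$, so that $N$ is a set of nodes.

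Fix $x\in\mathbb R^E$ and apply (5.2) to the arcs outside $E$, with the function $g(W)-x(W\cap N)$. We find that $x\in P$ if and only if

$$x(U)\le G(U)\qquad(U\subseteq N), \tag{5.4}$$

where

$$G(U)=\min\{g(W)-w^-(\Delta^+W)+w^+(\Delta^-W)\mid W\cap N=U\}$$

and the cuts consist of arcs outside $E$. The expression being minimized is submodular in $W$, so $G$ is submodular on $2^N$. Since $0\in P$, we have $G\ge0$. Thus the zeros of $G$ are closed under union and intersection.

Every facet of $P$ occurs in (5.4). The only $U$ with $\chi_U=\chi_T$ is $T$, so $G(T)=2$. Likewise, for each $i$ the function $G$ vanishes on $S_i$ or on $S_i\cup\{z,\bar z\}$. The same alternative holds for three of the five indices. Since $P$ is invariant under permutations of $I$, we may take these to be $1,2,3$.

In the first case $G$ vanishes on $Z=S_1\cup S_2\cup S_3$, and $Z\cap T=\{1,2,3,\bar4,\bar5\}$. In the second case $G$ vanishes on the intersection $Z=\{\bar4,\bar5,z,\bar z\}$ of the three sets, and $Z\cup T=\{1,2,3,\bar4,\bar5,z,\bar z\}$. Since $\{1,2,3,z\}$ is feasible, (5.4) shows in either case that one of $G(Z\cap T)$ and $G(Z\cup T)$ is at least $3$. The other is nonnegative, so

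$$2=G(Z)+G(T)\ge G(Z\cap T)+G(Z\cup T)\ge3,$$

a contradiction. □

## References

[1] K. Ando and S. Fujishige, On structures of bisubmodular polyhedra, *Mathematical Programming* 74 (1996) 293–317.

[2] A. Bouchet, Multimatroids I. Coverings by independent sets, *SIAM Journal on Discrete Mathematics* 10 (1997) 626–646.

[3] A. Bouchet and W.H. Cunningham, Delta-matroids, jump systems, and bisubmodular polyhedra, *SIAM Journal on Discrete Mathematics* 8 (1995) 17–32.

[4] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, pp. 69–87.

[5] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Annals of Discrete Mathematics* 1 (1977) 185–204.

[6] C. Eur, A. Fink, M. Larson and H. Spink, Signed permutohedra, delta-matroids, and beyond, arXiv:2209.06752.

[7] A. Frank, Finding feasible vectors of Edmonds–Giles polyhedra, *Journal of Combinatorial Theory, Series B* 36 (1984) 221–239.

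[8] A. Frank and É. Tardos, Generalized polymatroids and submodular flows, *Mathematical Programming* 42 (1988) 489–563.

[9] S. Fujishige, Structures of polyhedra determined by submodular functions on crossing families, *Mathematical Programming* 29 (1984) 125–141.

[10] S. Fujishige, *Submodular Functions and Optimization*, Second Edition, Elsevier, 2005.

[11] S. Fujishige and S.B. Patkar, The orthant non-interaction theorem for certain combinatorial polyhedra and its implications in the intersection and the Dilworth truncation of bisubmodular functions, *Optimization* 34 (1995) 329–339.

[12] S. Fujishige and S.B. Patkar, The box convolution and the Dilworth truncation of bisubmodular functions, *Pacific Journal of Optimization* 20 (2024) 389–401.

[13] S. Fujishige and X. Zhang, New algorithms for the intersection problem of submodular systems, *Japan Journal of Industrial and Applied Mathematics* 9 (1992) 369–382.

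[14] A. Huber and V. Kolmogorov, Towards minimizing $k$-submodular functions, arXiv:1309.5469.

[15] V. Kolmogorov, Generalized roof duality and bisubmodular functions, *Discrete Applied Mathematics* 160 (2012) 416–426.

[16] S.T. McCormick and S. Fujishige, Strongly polynomial and fully combinatorial algorithms for bisubmodular function minimization, *Mathematical Programming* 122 (2010) 87–120.

[17] L. Qi, Directed submodularity, ditroids and directed submodular flows, *Mathematical Programming* 42 (1988) 579–599.

[18] A. Schrijver, Proving total dual integrality with cross-free families—a general framework, *Mathematical Programming* 29 (1984) 15–27.
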